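\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cA}{\mathcal{A}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cG}{\mathcal{G}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\cT}{\mathcal{T}}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\St}{\mathrm{S}}
\newcommand*{\Pos}{\mathrm{P}}
\newcommand*{\Lin}{\mathrm{L}}
\newcommand*{\TPCP}{\mathrm{TPCP}}
\newcommand*{\CP}{\mathrm{CP}}
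\newcommand*{\id}{\mathrm{id}}
\newcommand*{\reg}{\mathrm{reg}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ox}{\otimes}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Limits to strengthening the chain rule\\ for the quantum relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chain rule for the quantum relative entropy bounds the relative entropy between the outputs of two channels by an input term plus a regularized channel term. If the second channel starts with a partial trace, the input term may be evaluated after that partial trace. Here, we determine in finite dimensions what happens when the second channel starts with an arbitrary channel $\cG$. The strengthened rule holds for all states exactly when $\cG$ is a direct sum of partial traces, up to reversible post-processing. For every other $\cG$ it fails for almost all pairs of states. On tensor powers of such a $\cG$, the proposed input term can be arbitrarily small while the required one is arbitrarily large. We also give a regularized formula for the smallest valid input term for every $\cG$. For full-rank states we find single-letter criteria for the two extreme cases, in which the strengthening holds in full or no improvement is possible.
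\end{abstract}

\section{Introduction}
The \emph{relative entropy} of a state $\rho$ with respect to a positive semidefinite operator $\sigma$ is
\begin{align*}
D(\rho\|\sigma):=\tr\rho(\log\rho-\log\sigma)
\end{align*}
if $\supp\rho\subseteq\supp\sigma$, and $+\infty$ otherwise. Chain rules allow one to estimate it one processing step at a time. For distributions $P,Q$ of a pair $X=(X_1,X_2)$ and classical channels $E,F$ one has
\begin{align*}
D\big(E(P)\|F(Q)\big)\leq D(P\|Q)+\max_x D\big(E(\cdot|x)\|F(\cdot|x)\big)\,.
\end{align*}
If $F$ reads only $X_2$, we may replace $Q$ by $Q_{X_2}P_{X_1|X_2}$ without changing $F(Q)$. The first term then drops to $D(P_{X_2}\|Q_{X_2})$.

Fang, Fawzi, Renner and Sutter~\cite[Theorem~3.5]{FFRS} extended both statements to quantum channels $\cE$ and $\cF$. With $D^{\reg}$ the regularized channel relative entropy, they proved
\begin{align}\label{eq_chain}
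D\big(\cE(\rho)\|\cF(\sigma)\big)\leq D(\rho\|\sigma)+D^{\reg}(\cE\|\cF)\,,
\end{align}
and showed that the first term can be lowered to $D(\rho_{A_2}\|\sigma_{A_2})$ if $\cF=\cR\circ\tr_{A_1}$. A R\'enyi version of this strengthened rule is a key step in generalized entropy accumulation~\cite{MFSR}.

For the max-relative entropy, any channel $\cG$ can play the role of the partial trace~\cite[Section~3.2]{FFRS}. This suggests fixing $\cG$ and asking whether
\begin{align}\label{eq_question}
D\big(\cE(\rho)\|\cF(\sigma)\big)\stackrel{?}{\leq}D\big(\cG(\rho)\|\cG(\sigma)\big)+D^{\reg}(\cE\|\cF)\qquad\text{for all $\cE$ and all $\cF=\cR\circ\cG$}\,.
\end{align}
In~\cite[Remark~3.3]{FFRS} an erasure channel is used to show that the underlying smooth entropy inequality does not extend to all $\cG$, and the same maps also violate~\eqref{eq_question}. This leaves open for which $\cG$ the inequality is true, and what replaces it otherwise. We answer both questions for finite-dimensional systems.

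Let $\Gamma_{\cG}(\rho\|\sigma)$ be the smallest element of $[0,\infty]$ such that
\begin{align}\label{eq_gamma}
D\big(\cE(\rho)\|\cR\circ\cG(\sigma)\big)\leq\Gamma_{\cG}(\rho\|\sigma)+D^{\reg}(\cE\|\cR\circ\cG)
\end{align}
for all channels $\cE$ and $\cR$. The choice $\cE=\cR\circ\cG=\cG$ and the chain rule~\eqref{eq_chain} give
\begin{align}\label{eq_sandwich}
D\big(\cG(\rho)\|\cG(\sigma)\big)\leq\Gamma_{\cG}(\rho\|\sigma)\leq D(\rho\|\sigma)\,,
\end{align}
and~\eqref{eq_question} asks for equality on the left.

Our first result is a dichotomy (Corollary~\ref{cor_dichotomy}). If $\cG$ is a direct sum of partial traces up to reversible post-processing, then~\eqref{eq_question} holds for all states. For any other $\cG$ it fails for almost every pair of states. Moreover, for each $\eps>0$ there are then states $\rho,\sigma$ on some number $N$ of copies with
\begin{align}\label{eq_extreme}
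D\big(\cG^{\ox N}(\rho)\|\cG^{\ox N}(\sigma)\big)\leq\eps\qquad\text{and}\qquad\Gamma_{\cG^{\ox N}}(\rho\|\sigma)\geq 1/\eps\,.
\end{align}
Thus~\eqref{eq_question} cannot be repaired by multiplying its first term by a constant or by adding a constant, if these constants are to be independent of $N$.

Our second result (Theorem~\ref{thm_formula}) identifies the optimal input term for every $\cG$ and all states,
\begin{align}\label{eq_formulaIntro}
\Gamma_{\cG}(\rho\|\sigma)=\lim_{n\to\infty}\frac1n\min\big\{D(\rho^{\ox n}\|\tau):\tau\geq0,\ \cG^{\ox n}(\tau)\leq\cG(\sigma)^{\ox n}\big\}\,.
\end{align}
Despite the regularization, equality on either side of~\eqref{eq_sandwich} can be read off from a single copy when $\rho$ and $\sigma$ have full rank. This is our third result (Theorem~\ref{thm_equality}). The two criteria resemble Petz's condition for equality in the data-processing inequality~\cite{Petz}.

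The closest earlier work concerns the partial trace. Metger, Fawzi, Sutter and Renner~\cite{MFSR} derive their strengthened chain rule from a regularized form of Uhlmann's theorem, and the inequality ``$\leq$'' in~\eqref{eq_formulaIntro} follows their argument. Such Uhlmann theorems were developed further in~\cite{MSR,FFFuhlmann}, and Section~\ref{sec_uhlmann} shows how far the one for the relative entropy extends. Other refinements of~\eqref{eq_chain} treat R\'enyi divergences~\cite{FF,BT} or avoid the regularized channel term~\cite{BT,GH}. Xu and Fang~\cite{XF} study when that term needs regularization and also arrive at a condition on a modular flow. These refinements do not use a factorization of $\cF$.

\section{Preliminaries}
All systems are finite-dimensional and logarithms are natural. We write $\Lin(A)$, $\Pos(A)$ and $\St(A)$ for the linear, positive semidefinite and density operators on $A$, and $\id$ for the identity operator. The completely positive maps from $\Lin(A)$ to $\Lin(B)$ form the set $\CP(A,B)$. The trace-preserving ones, called \emph{channels}, form the set $\TPCP(A,B)$.

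Throughout, $\cG\in\TPCP(A,C)$ and $\cG^\dagger$ is its adjoint. We restrict $C$ to the support of $\cG(\id)$, which does not change the set of maps $\cR\circ\cG$. Then $\cG(\sigma)>0$ whenever $\sigma>0$.

A \emph{direct sum of partial traces} is a channel $\cT(X)=\bigoplus_j\tr_{A_j'}(P_jXP_j)$, where $A=\bigoplus_jA_j'\ox A_j$ and $P_j$ projects onto the $j$-th summand. We call $\cG$ a \emph{generalized partial trace} if $\cG=\cN\circ\cT$ and $\cT=\cN'\circ\cG$ for such a $\cT$ and some channels $\cN,\cN'$. This class is closed under tensor products.

For $\cE\in\TPCP(A,B)$ and $\cF\in\CP(A,B)$ let $D(\cE\|\cF):=\sup_{\phi}D(\cE(\phi_{RA})\|\cF(\phi_{RA}))$, where the maps act trivially on the reference system $R$, and let $D^{\reg}(\cE\|\cF):=\lim_n\frac1nD(\cE^{\ox n}\|\cF^{\ox n})$. Omitting $R$ defines $\bar D^{\reg}\leq D^{\reg}$. We write $D_{\max}(\cE\|\cF)<\infty$ if $c\cF-\cE$ is completely positive for some $c$. A maximally entangled input shows that this holds whenever $D^{\reg}(\cE\|\cF)<\infty$. Under this condition, \cite[Theorem~3.5]{FFRS} states that
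\begin{align}\label{eq_FFRS}
D\big(\cE(\rho)\|\cF(\tau)\big)\leq D(\rho\|\tau)+\bar D^{\reg}(\cE\|\cF)\qquad\text{for }\rho\in\St(A),\ \tau\in\Pos(A)\,.
\end{align}
Furthermore, by~\cite[Corollary~3.7]{FFRS},
\begin{align}\label{eq_amortized}
D^{\reg}(\cE\|\cF)=\sup\big\{D\big(\cE(\phi)\|\cF(\phi')\big)-D(\phi\|\phi')\big\}\,,
\end{align}
where the supremum runs over all $R$ and all $\phi,\phi'\in\St(R\ox A)$ with $D(\phi\|\phi')<\infty$.

We use the following results of Choi~\cite{Choi}. The Schwarz inequality $\cG^\dagger(K)\cG^\dagger(K)^\dagger\leq\cG^\dagger(KK^\dagger)$ holds for all $K\in\Lin(C)$. The operators $K$ for which both $K$ and $K^\dagger$ give equality form a unital $*$-algebra $\cM$, the \emph{multiplicative domain}, and
\begin{align}\label{eq_module}
\cG^\dagger(KYK')=\cG^\dagger(K)\,\cG^\dagger(Y)\,\cG^\dagger(K')\qquad\text{for }K,K'\in\cM,\ Y\in\Lin(C)\,.
\end{align}
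In particular, $\cM$ contains every projection that $\cG^\dagger$ maps to a projection and every unitary that it maps to a unitary.

Finally, let $\Sigma:=\{z\in\mathbb{C}:0\leq\re z\leq\frac12\}$. An \emph{analytic family} is a bounded continuous map $W:\Sigma\to\Lin(A)$ that is holomorphic in the interior and has an expansion $W(s)=\id+sW'(0)+o(s)$ as $s\downarrow0$. Products and tensor products of analytic families are analytic families. We abbreviate $W_t:=W(\frac12+it)$. If $\|W(it)\|_\infty\leq1$ for all $t\in\R$, the three-lines theorem for Schatten norms (see~\cite[Theorem~3.1]{SBT}, with endpoints $p=\infty$ and $p=2$) gives
\begin{align}\label{eq_threeLines}
\tr\big(W(s)^\dagger W(s)\big)^{\frac1{2s}}\leq\sup_{t\in\R}\tr W_tW_t^\dagger\qquad\text{for }0<s<\tfrac12\,.
\end{align}

\section{Strengthened chain rules for the quantum relative entropy}
We first construct counterexamples to~\eqref{eq_question} for every channel that is not a generalized partial trace. We then compute the optimal input term and characterize its two extreme values. We close with a consequence for Uhlmann's theorem.

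\subsection{Failure beyond partial traces}
Our lower bounds start from a pair of channels that differ strongly on one rare outcome.

\begin{lemma}[Classical test channels]\label{lem_test}
For $\rho,\sigma\in\St(A)$ and positive definite $Y\in\Pos(C)$,
\begin{align}\label{eq_test}
\Gamma_{\cG}(\rho\|\sigma)\geq\tr\rho\log\cG^\dagger(Y)-\log\tr Y\cG(\sigma)\,.
\end{align}
The bound remains true if $\cE$ and $\cR\circ\cG$ in~\eqref{eq_gamma} are restricted to three-outcome measurements whose measurement operators are diagonal in a common basis.
\end{lemma}
\begin{proof}
The right-hand side is invariant under scaling $Y$, so assume $Y\leq\id/2$. Let $Z:=\cG^\dagger(Y)>0$ and choose $c$ such that $X:=\log Z+c\,\id>0$. For $r>\max\{1,\|X\|_\infty\}$ let $\cE$ and $\cR$ be the measurements with operators
\begin{align*}
\big(\id-X/r,\ X/r,\ 0\big)\qquad\text{and}\qquad\big(Y,\ e^{-r}\id,\ (1-e^{-r})\id-Y\big)\,.
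\end{align*}
The operators of $\cF:=\cR\circ\cG$ are those of $\cR$ with $Z$ in place of $Y$. For states $\phi,\phi'$ and $x:=\tr\phi X$,
\begin{align}\label{eq_rare}
D\big(\cE(\phi)\|\cF(\phi')\big)=\Big(1-\frac xr\Big)\log\frac{1-x/r}{\tr\phi'Z}+\frac xr\Big(r+\log\frac xr\Big)\ \xrightarrow{r\to\infty}\ c+\tr\phi\log Z-\log\tr\phi'Z\,.
\end{align}
Both $\cE$ and $\cF$ begin by measuring in an eigenbasis of $Z$, with rank-one projections $\phi_k$. On any input to $n$ copies, their outputs are therefore mixtures, with the same weights, of pairs $\xi_R\ox\bigotimes_i\cE(\phi_{k_i})$ and $\xi_R\ox\bigotimes_i\cF(\phi_{k_i})$. Joint convexity gives $D^{\reg}(\cE\|\cF)=\max_kD(\cE(\phi_k)\|\cF(\phi_k))$, which tends to $c$ by~\eqref{eq_rare}. Subtracting this from~\eqref{eq_rare} with $(\phi,\phi')=(\rho,\sigma)$ proves the claim.
\end{proof}

We will compare the two sides of~\eqref{eq_question} to second order in $\rho-\sigma$. For $\nu>0$ and Hermitian $K$ let
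\begin{align*}
\chi_\nu(K):=\tr K\nu^{-\frac12}K\nu^{-\frac12}\,.
\end{align*}

\begin{lemma}\label{lem_witness}
If $\cG$ is not a generalized partial trace, there exist a full-rank $\sigma\in\St(A)$, a traceless Hermitian $\Delta\in\Lin(A)$ and a Hermitian $Y\in\Lin(C)$ such that $Z=\cG^\dagger(Y)$ satisfies
\begin{align}\label{eq_witness}
(\tr\Delta Z)^2>\big(\tr\sigma Z^2\big)\,\chi_{\cG(\sigma)}\big(\cG(\Delta)\big)\,.
\end{align}
\end{lemma}
\begin{proof}
Suppose that there is no such triple. Let $\cS:=\cG^\dagger(\Lin(C))$ and $\cA:=\cG^\dagger(\cM)$. By~\eqref{eq_module}, $\cA$ is a unital $*$-algebra contained in $\cS$. Every Hermitian element of $\cS$ has a Hermitian preimage.

We first show that the support projection $P$ of any positive semidefinite $Z\in\cS$ lies in $\cA$. We may assume $P\notin\{0,\id\}$. Let $\sigma_0:=(\id-P)/\tr(\id-P)$ and let $Q$ project onto the kernel of $\cG(\sigma_0)$. Since $0\leq\cG^\dagger(Q)\leq\id$ and $\tr\sigma_0\cG^\dagger(Q)=0$, we have $\cG^\dagger(Q)\leq P$.

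Take a state $\phi$ with support projection $P$. For $s\in(0,1)$ set
\begin{align*}
\Delta:=\phi-\sigma_0\,,\qquad\sigma_s:=\sigma_0+s\Delta>0\,,\qquad K:=\cG(\Delta)\,.
\end{align*}
The operator $QKQ=Q\cG(\sigma_s)Q/s$ is positive definite on the range of $Q$. Block inversion of $\cG(\sigma_s)=\cG(\sigma_0)+sK$ gives $s\,\cG(\sigma_s)^{-1}\to(QKQ)^{-1}$ as $s\to0$, where the inverse is taken on the range of $Q$ and extended by zero. By continuity of the square root,
\begin{align*}
\lim_{s\to0}s\,\chi_{\cG(\sigma_s)}(K)=\tr K(QKQ)^{-\frac12}K(QKQ)^{-\frac12}=\tr QK=\tr\phi\,\cG^\dagger(Q)\,.
\end{align*}
We also have $\tr\Delta Z=\tr\phi Z$ and $\tr\sigma_sZ^2=s\tr\phi Z^2$. As~\eqref{eq_witness} fails for every $\sigma_s$, it follows that
\begin{align*}
(\tr\phi Z)^2\leq\big(\tr\phi Z^2\big)\big(\tr\phi\,\cG^\dagger(Q)\big)\,.
\end{align*}
By continuity this holds for all states supported within $P$. For a pure eigenstate $\phi$ of $Z$ with nonzero eigenvalue it reads $\tr\phi\,\cG^\dagger(Q)\geq1$. Summing over an eigenbasis gives $\tr\cG^\dagger(Q)\geq\tr P$, and hence $\cG^\dagger(Q)=P$. Thus $Q\in\cM$ and $P\in\cA$.

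If $\mu$ is the smallest nonzero eigenvalue of $Z$, then $Z-\mu P$ is a positive semidefinite element of $\cS$ of smaller rank. By induction on the rank, $Z\in\cA$. Since $\cS$ is spanned by its positive semidefinite elements, $\cS=\cA$.

By the structure theorem for matrix $*$-algebras, $\cA=\bigoplus_j\id_{A_j'}\ox\Lin(A_j)$ for a decomposition of $A$. Let $\cT$ be the associated direct sum of partial traces and $\iota:\cA\to\bigoplus_j\Lin(A_j)$ the natural $*$-isomorphism. Then $\cG^\dagger=\cT^\dagger\circ(\iota\circ\cG^\dagger)$. The $*$-homomorphism $\cG^\dagger:\cM\to\cA$ is injective because $\cG(\id)>0$. With $\pi$ its inverse, $\cT^\dagger=\cG^\dagger\circ(\pi\circ\cT^\dagger)$. Both maps in parentheses are unital and completely positive. Taking adjoints shows that $\cG$ is a generalized partial trace.
\end{proof}

\begin{proposition}[Unbounded violation]\label{prop_failure}
Suppose that $\cG$ is not a generalized partial trace. Then~\eqref{eq_question} fails for some full-rank $\rho,\sigma\in\St(A)$. In addition, for every $\eps>0$ there exist $N\in\N$ and full-rank $\rho,\sigma\in\St(A^{\ox N})$ that satisfy~\eqref{eq_extreme}.
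\end{proposition}
\begin{proof}
Take $\sigma,\Delta,Y,Z$ from Lemma~\ref{lem_witness}. Subtracting $(\tr\sigma Z)\id$ from $Y$ preserves~\eqref{eq_witness}, and so does multiplying $Y$ by a nonzero real number. We may thus assume
\begin{align*}
\tr\sigma Z=0\,,\qquad\tr\Delta Z=\tr\sigma Z^2=:a\,,\qquad a>b:=\chi_{\cG(\sigma)}\big(\cG(\Delta)\big)\,.
\end{align*}
Here $b>0$ because $\tr Y\cG(\Delta)=a\neq0$.

We amplify the ratio $a/b$ in the way that taking a parity amplifies classical noise. Fix $n\in\N$. For small $x>0$, the operator $\rho_x:=\sigma^{\ox n}+x\Delta^{\ox n}$ is a full-rank state and $Y_x:=\id+xY^{\ox n}$ is positive definite. Since $\tr Y_x\cG(\sigma)^{\ox n}=1$, the right-hand side of~\eqref{eq_test} for $\cG^{\ox n}$, $\rho_x$, $\sigma^{\ox n}$ and $Y_x$ equals
\begin{align}\label{eq_localLower}
\tr\rho_x\log(\id+xZ^{\ox n})=x^2(\tr\Delta Z)^n-\frac{x^2}2(\tr\sigma Z^2)^n+O(x^3)=\frac{x^2}2a^n+O(x^3)\,.
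\end{align}
For a full-rank state $\nu$ with eigenvalues $\nu_j$ and a traceless Hermitian $K$, Taylor expansion in an eigenbasis of $\nu$ gives
\begin{align*}
D(\nu+xK\|\nu)=\frac{x^2}2\sum_{j,k}|K_{jk}|^2\,\frac{\log\nu_j-\log\nu_k}{\nu_j-\nu_k}+O(x^3)\leq\frac{x^2}2\chi_\nu(K)+O(x^3)\,.
\end{align*}
The quotient is read as $1/\nu_j$ if $\nu_j=\nu_k$, and the last step uses that the logarithmic mean dominates the geometric mean. As $\chi$ is multiplicative under tensor products,
\begin{align}\label{eq_localUpper}
D\big(\cG^{\ox n}(\rho_x)\|\cG(\sigma)^{\ox n}\big)\leq\frac{x^2}2b^n+O(x^3)\,.
\end{align}
For $n=1$ and small $x$, Lemma~\ref{lem_test} with~\eqref{eq_localLower} and~\eqref{eq_localUpper} proves the first assertion.

For the second, choose $n$ with $(a/b)^n>8/\eps^2$. Then choose $x$ so small that~\eqref{eq_localLower} is at least $x^2a^n/4$, the left-hand side of~\eqref{eq_localUpper} is at most $\eta:=x^2b^n$, and $\eta\leq\eps$. Let $m:=\lfloor\eps/\eta\rfloor\geq\eps/(2\eta)$ and $N:=nm$. The images of $\rho_x^{\ox m}$ and $\sigma^{\ox N}$ under $\cG^{\ox N}$ have relative entropy at most $m\eta\leq\eps$. On the other hand, Lemma~\ref{lem_test} with $Y_x^{\ox m}$ gives
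\begin{align*}
\Gamma_{\cG^{\ox N}}\big(\rho_x^{\ox m}\|\sigma^{\ox N}\big)\geq\frac{mx^2a^n}4\geq\frac\eps8\Big(\frac ab\Big)^n>\frac1\eps\,,
\end{align*}
as required.
\end{proof}

\subsection{Optimal chain rule for an arbitrary channel}
We next show that Lemma~\ref{lem_test}, applied to many copies, is tight. To return from many copies to one we need the following property.

\begin{lemma}[Subadditivity]\label{lem_sub}
For $\cG_j\in\TPCP(A_j,C_j)$ and $\rho_j,\sigma_j\in\St(A_j)$, $j=1,2$,
\begin{align*}
\Gamma_{\cG_1\ox\cG_2}(\rho_1\ox\rho_2\|\sigma_1\ox\sigma_2)\leq\Gamma_{\cG_1}(\rho_1\|\sigma_1)+\Gamma_{\cG_2}(\rho_2\|\sigma_2)\,.
\end{align*}
\end{lemma}
\begin{proof}
Write $\Gamma_j:=\Gamma_{\cG_j}(\rho_j\|\sigma_j)$, and let $\cE$ and $\cF=\cR\circ(\cG_1\ox\cG_2)$ be as in~\eqref{eq_gamma}. For $\phi,\phi'\in\St(R\ox A_1)$ consider the channels $\cE_2:=\cE(\phi\ox\cdot)$ and $\cF_2:=\cF(\phi'\ox\cdot)$ with input $A_2$. For any input $\psi$ to $m$ copies of them, with an arbitrary reference system, \eqref{eq_amortized} gives
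\begin{align*}
D\big(\cE^{\ox m}(\phi^{\ox m}\ox\psi)\|\cF^{\ox m}(\phi'^{\ox m}\ox\psi)\big)\leq mD(\phi\|\phi')+mD^{\reg}(\cE\|\cF)\,.
\end{align*}
Hence $D^{\reg}(\cE_2\|\cF_2)\leq D(\phi\|\phi')+D^{\reg}(\cE\|\cF)$. Since $\cF_2$ factors through $\cG_2$,
\begin{align*}
D\big(\cE(\phi\ox\rho_2)\|\cF(\phi'\ox\sigma_2)\big)\leq\Gamma_2+D(\phi\|\phi')+D^{\reg}(\cE\|\cF)\,.
\end{align*}
By~\eqref{eq_amortized}, the channels $\cE_1:=\cE(\cdot\ox\rho_2)$ and $\cF_1:=\cF(\cdot\ox\sigma_2)$ thus satisfy $D^{\reg}(\cE_1\|\cF_1)\leq\Gamma_2+D^{\reg}(\cE\|\cF)$. Since $\cF_1$ factors through $\cG_1$, we conclude that $D(\cE_1(\rho_1)\|\cF_1(\sigma_1))\leq\Gamma_1+\Gamma_2+D^{\reg}(\cE\|\cF)$.
\end{proof}

For $\rho,\sigma\in\St(A)$ and $n\in\N$ define $\Omega_n:=\{\tau\in\Pos(A^{\ox n}):\cG^{\ox n}(\tau)\leq\cG(\sigma)^{\ox n}\}$ and
\begin{align*}
U_n:=\min_{\tau\in\Omega_n}D(\rho^{\ox n}\|\tau)\,,\qquad
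L_n:=\sup_{Y>0}\big\{\tr\rho^{\ox n}\log(\cG^\dagger)^{\ox n}(Y)-\log\tr Y\cG(\sigma)^{\ox n}\big\}\,.
\end{align*}
The set $\Omega_n$ is convex, and it is compact because its elements have trace at most one.

\begin{theorem}[Optimal chain rule]\label{thm_formula}
Let $\rho,\sigma\in\St(A)$ and $d=\dim A$. For all $n\in\N$,
\begin{align}\label{eq_formula}
L_n\leq n\,\Gamma_{\cG}(\rho\|\sigma)\leq U_n\leq L_n+d^2\log(n+1)\,.
\end{align}
In particular, $\Gamma_{\cG}(\rho\|\sigma)=\lim_nU_n/n=\lim_nL_n/n$. In addition, if $\cE\in\TPCP(A,B)$, $\cR\in\CP(C,B)$ and $\cF=\cR\circ\cG$ satisfy $D_{\max}(\cE\|\cF)<\infty$, then
\begin{align}\label{eq_optimalRule}
D\big(\cE(\rho)\|\cF(\sigma)\big)\leq\Gamma_{\cG}(\rho\|\sigma)+\bar D^{\reg}(\cE\|\cF)\,.
\end{align}
\end{theorem}

By~\eqref{eq_optimalRule}, the optimal input term is the same whether or not the channel term has a reference system and whether or not $\cR$ preserves the trace.

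\begin{proof}
Lemmas~\ref{lem_test} and~\ref{lem_sub} give $L_n\leq\Gamma_{\cG^{\ox n}}(\rho^{\ox n}\|\sigma^{\ox n})\leq n\Gamma_{\cG}(\rho\|\sigma)$.

Let $\cE,\cF$ be as in~\eqref{eq_optimalRule} and $\tau\in\Omega_n$. Then $\cF^{\ox n}(\tau)\leq\cF(\sigma)^{\ox n}$. Operator monotonicity of the logarithm and~\eqref{eq_FFRS} yield
\begin{align}\label{eq_upper}
nD\big(\cE(\rho)\|\cF(\sigma)\big)\leq D\big(\cE^{\ox n}(\rho^{\ox n})\|\cF^{\ox n}(\tau)\big)\leq D(\rho^{\ox n}\|\tau)+n\bar D^{\reg}(\cE\|\cF)\,.
\end{align}
This covers all pairs in~\eqref{eq_gamma} with a finite channel term, so $n\Gamma_{\cG}(\rho\|\sigma)\leq U_n$.

For the last inequality in~\eqref{eq_formula} we combine minimax with permutation symmetry, as in~\cite{BBH,FFFaep}. For $Z>0$ let
\begin{align*}
f(\tau,Z):=\tr\rho^{\ox n}\log Z+1-\tr\tau Z\,,
\end{align*}
the objective in the variational formula for the measured relative entropy~\cite{BFT}. It is continuous, affine in $\tau$ and concave in $Z$. Semidefinite programming duality gives
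\begin{align*}
\max_{\tau\in\Omega_n}\tr\tau Z=\inf\big\{\tr Y\cG(\sigma)^{\ox n}:Y>0,\ (\cG^\dagger)^{\ox n}(Y)\geq Z\big\}\,,
\end{align*}
since a large multiple of $\id$ is strictly feasible on the right. By Sion's minimax theorem, operator monotonicity of the logarithm and $1-y\leq-\log y$,
\begin{align}\label{eq_minimax}
\min_{\tau\in\Omega_n}\sup_{Z>0}f(\tau,Z)=\sup_{Z>0}\min_{\tau\in\Omega_n}f(\tau,Z)\leq L_n\,.
\end{align}
The function $\tau\mapsto\sup_Zf(\tau,Z)$ is convex and lower semicontinuous. Both it and $\Omega_n$ are invariant under permuting the $n$ systems, so there is a permutation-invariant minimizer $\tau$. Its spectral projections are linearly independent permutation-invariant operators. Their number is therefore at most $\binom{n+d^2-1}{n}\leq(n+1)^{d^2}$.

Let $\tilde\rho$ be the pinching of $\rho^{\ox n}$ by these projections. The pinching inequality~\cite{Hayashi} gives $\rho^{\ox n}\leq(n+1)^{d^2}\tilde\rho$, and hence
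\begin{align*}
U_n\leq D(\rho^{\ox n}\|\tau)\leq D(\tilde\rho\|\tau)+d^2\log(n+1)\,.
\end{align*}
The operators $Z_\eta:=(\tilde\rho+\eta\,\id)(\tau+\eta\,\id)^{-1}$ are positive definite and commute with $\tau$. They satisfy $\tr\tau Z_\eta\leq1+\eta d^n$ and $\tr\rho^{\ox n}\log Z_\eta=\tr\tilde\rho\log Z_\eta\to D(\tilde\rho\|\tau)$ as $\eta\downarrow0$. Thus $D(\tilde\rho\|\tau)\leq\sup_Zf(\tau,Z)\leq L_n$ by~\eqref{eq_minimax}. This proves~\eqref{eq_formula}. Minimizing~\eqref{eq_upper} over $\tau$, dividing by $n$ and letting $n\to\infty$ gives~\eqref{eq_optimalRule}.
\end{proof}

\subsection{Single-letter equality conditions}
To decide equality in~\eqref{eq_sandwich} we need bounds on $\Gamma_{\cG}$ that can be checked on one copy. We obtain them from Theorem~\ref{thm_formula} by the interpolation method of Sutter, Berta and Tomamichel~\cite{SBT}.

\begin{lemma}[Bounds from analytic families]\label{lem_family}
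Let $\rho,\sigma\in\St(A)$ and let $W$ be an analytic family with $\|W(it)\|_\infty\leq1$ for all $t\in\R$.
\begin{enumerate}[(a)]
\item If for every $t\in\R$ there is $Y_t\in\Pos(C)$ with $W_tW_t^\dagger\leq\cG^\dagger(Y_t)$ and $\tr Y_t\cG(\sigma)\leq1$, then $\Gamma_{\cG}(\rho\|\sigma)\geq\re\tr\rho W'(0)$.
\item If $\cG(W_tW_t^\dagger)\leq\cG(\sigma)$ for every $t\in\R$, then $\Gamma_{\cG}(\rho\|\sigma)\leq\tr\rho\log\rho-\re\tr\rho W'(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau\in\Pos(A^{\ox n})$ and $c>0$ satisfy $\tr\tau(W_tW_t^\dagger)^{\ox n}\leq c$ for all $t$. We claim that
\begin{align}\label{eq_interp}
n\re\tr\rho W'(0)\leq D(\rho^{\ox n}\|\tau)+\log c\,.
\end{align}
We may assume $\tau>0$, because adding $\eta\,\id$ to $\tau$ does not increase the relative entropy and changes $c$ by $O(\eta)$. Consider the analytic family $\Phi(z):=\tau^zW(z)^{\ox n}$. It is contractive on the imaginary axis and $\tr\Phi_t\Phi_t^\dagger\leq c$. If $H$ is the Hermitian part of $(W^{\ox n})'(0)$, then $\Phi(s)^\dagger\Phi(s)=\id+2s(\log\tau+H)+o(s)$. Letting $s\to0$ in~\eqref{eq_threeLines} gives $\tr\exp(\log\tau+H)\leq c$. The Gibbs variational principle now yields
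\begin{align*}
\tr\rho^{\ox n}H-D(\rho^{\ox n}\|\tau)\leq\log\tr\exp(\log\tau+H)\leq\log c\,,
\end{align*}
which is~\eqref{eq_interp}.

In case (a), every $\tau\in\Omega_n$ satisfies $\tr\tau(W_tW_t^\dagger)^{\ox n}\leq\tr\cG^{\ox n}(\tau)Y_t^{\ox n}\leq1$. Hence $U_n\geq n\re\tr\rho W'(0)$.

In case (b), for any $Y>0$ we may take $\tau=(\cG^\dagger)^{\ox n}(Y)$ and $c=\tr Y\cG(\sigma)^{\ox n}$. Rearranging~\eqref{eq_interp} gives $L_n\leq n\tr\rho\log\rho-n\re\tr\rho W'(0)$. Both claims now follow from Theorem~\ref{thm_formula}.
\end{proof}

The next lemma turns slack at a single boundary point into a strict improvement of these bounds.

\begin{lemma}[Local deformation]\label{lem_bump}
Let $\ell$ be one of the two boundary lines of $\Sigma$, let $M:\ell\to\Pos(A)$ be continuous with positive definite values, and let $\rho\in\St(A)$. Suppose that $\tr\rho\log M(z_0)>0$ for some $z_0\in\ell\setminus\{0\}$. Then there are a function $\lambda:\ell\to[0,1]$ and an analytic family $V$, unitary on the other boundary line, such that
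\begin{align*}
\re\tr\rho V'(0)>0\qquad\text{and}\qquad VV^\dagger\leq(1-\lambda)\id+\lambda M\quad\text{on }\ell\,.
\end{align*}
\end{lemma}
\begin{proof}
Let $T:=\frac12\log M(z_0)-\eta\,\id$, with $\eta>0$ so small that $\tr\rho T>0$. By continuity, $e^{2T}\leq M(z)$ on a compact segment of $\ell$ around $z_0$ that avoids $0$. Let $\lambda:\ell\to[0,1]$ be smooth, not identically zero, and supported in this segment.

Write $\ell=x_0+i\R$. Set $k(w):=\cot(\pi w)$ if $x_0=0$ and $k(w):=\tan(\pi w)$ if $x_0=\frac12$. In the respective cases,
\begin{align*}
\re k(x+iy)=\frac{\sin2\pi x}{\cosh2\pi y\mp\cos2\pi x}
\end{align*}
is the Poisson kernel of $\Sigma$ for the line $\ell$. Define
\begin{align*}
h(z):=\int_{\R}\lambda(x_0+it)\big(k(z-it)-k(-it)\big)\,\mathrm{d}t\,.
\end{align*}
The function $k$ has one simple pole in $\Sigma$ and is bounded away from it. Since $\lambda$ is smooth with compact support, the Sokhotski--Plemelj theorem shows that $h$ extends from the interior to a bounded continuous function on $\Sigma$. As $k(-it)$ is imaginary, $\re h=\lambda$ on $\ell$ and $\re h=0$ on the other line. Furthermore, $h$ is holomorphic near $0$ and $h(0)=0$. We have $h'(0)>0$, because $k'(-it)$ equals $\pi/\sinh^2(\pi t)$ or $\pi/\cosh^2(\pi t)$.

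Now let $V(z):=e^{h(z)T}$. Then $V'(0)=h'(0)T$ and $VV^\dagger=e^{2(\re h)T}$. On $\ell$, convexity of the exponential gives $e^{2\lambda T}\leq(1-\lambda)\id+\lambda e^{2T}\leq(1-\lambda)\id+\lambda M$.
\end{proof}

\begin{theorem}[Equality conditions]\label{thm_equality}
Let $\rho,\sigma\in\St(A)$ have full rank.
\begin{enumerate}[(i)]
\item $\Gamma_{\cG}(\rho\|\sigma)=D(\cG(\rho)\|\cG(\sigma))$ if and only if $\cG^\dagger\big(\cG(\sigma)^{-it}\cG(\rho)^{it}\big)$ is unitary for all $t\in\R$.
\item $\Gamma_{\cG}(\rho\|\sigma)=D(\rho\|\sigma)$ if and only if $Z_t:=\sigma^{-\frac12-it}\rho\,\sigma^{-\frac12+it}$ lies in $\cG^\dagger(\Pos(C))$ for all $t\in\R$.
\end{enumerate}
\end{theorem}

By Petz's theorem~\cite{Petz}, the two ends of~\eqref{eq_sandwich} coincide exactly when the operator in (i) equals the particular unitary $\sigma^{-it}\rho^{it}$ for all $t$. For the strengthened chain rule any unitary will do.

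\begin{remark}[Depolarizing channels]
Let $\cG(X)=(1-q)X+q(\tr X)\id/d$ with $0<q<1$, so that $\cG^\dagger=\cG$. Unitaries are extreme points of the operator norm ball, so $\cG^\dagger$ maps a unitary to a unitary only if it is a multiple of $\id$. By (i), inequality~\eqref{eq_question} therefore fails for \emph{every} pair of distinct full-rank states. Moreover, each $Z_t$ is unitarily equivalent to $Z_0$, so (ii) becomes
\begin{align*}
\Gamma_{\cG}(\rho\|\sigma)=D(\rho\|\sigma)\quad\Longleftrightarrow\quad\sigma^{-\frac12}\rho\,\sigma^{-\frac12}\geq\frac qd\big(\tr\rho\sigma^{-1}\big)\id\,.
\end{align*}
This holds for all $\rho$ in a neighborhood of $\sigma$, however close $q$ is to one. For these states, knowing that $\cF$ begins with strong depolarizing noise does not improve~\eqref{eq_chain} at all.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm_equality}]
Write $\omega:=\cG(\rho)$ and $\nu:=\cG(\sigma)$. Both are positive definite.

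\emph{Sufficiency in (i).} By assumption the entire function $K(z):=\nu^z\omega^{-z}$ takes values in the subspace $\cM$ on the imaginary axis, and hence everywhere. The analytic family $W(z):=\cG^\dagger(K(z))\rho^z$ is unitary on the imaginary axis. (For a partial trace, $W_tW_t^\dagger$ is a rotated extension of $\nu$ of the kind used in~\cite{MSR}.) For all $Y\in\Lin(C)$, \eqref{eq_module} gives
\begin{align*}
\tr Y\cG(W_tW_t^\dagger)=\tr\rho\,\cG^\dagger(K_t)^\dagger\cG^\dagger(Y)\cG^\dagger(K_t)=\tr\omega K_t^\dagger YK_t=\tr Y\nu\,.
\end{align*}
Thus $\cG(W_tW_t^\dagger)=\nu$. Since $W'(0)=\cG^\dagger(\log\nu-\log\omega)+\log\rho$, Lemma~\ref{lem_family}(b) gives $\Gamma_{\cG}(\rho\|\sigma)\leq D(\omega\|\nu)$. Equality follows from~\eqref{eq_sandwich}.

\emph{Necessity in (i).} Let $W(z):=\cG^\dagger(\nu^{-z}\omega^z)$. Then $\tr\rho W'(0)=D(\omega\|\nu)$. The Schwarz inequality gives $\|W(it)\|_\infty\leq1$ and
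\begin{align*}
W_tW_t^\dagger\leq\cG^\dagger(Y_t)\qquad\text{for }Y_t:=\nu^{-\frac12-it}\omega\,\nu^{-\frac12+it}\,,
\end{align*}
where $\tr Y_t\nu=1$. Suppose that $W(it_0)$ is not unitary, so that $t_0\neq0$. On the imaginary axis let $M:=2\,\id-W^\dagger W\geq\id$. Since $\rho>0$ and $M(it_0)\neq\id$, we have $\tr\rho\log M(it_0)>0$. Take $V$ from Lemma~\ref{lem_bump}. On the imaginary axis $VV^\dagger\leq M$, and therefore
\begin{align*}
(WV)(WV)^\dagger\leq WMW^\dagger=\id-(\id-WW^\dagger)^2\leq\id\,.
\end{align*}
On the other line $V$ is unitary, so $(WV)_t(WV)_t^\dagger=W_tW_t^\dagger$. Lemma~\ref{lem_family}(a) applied to $WV$ gives
\begin{align*}
\Gamma_{\cG}(\rho\|\sigma)\geq D(\omega\|\nu)+\re\tr\rho V'(0)>D(\omega\|\nu)\,.
\end{align*}

\emph{Sufficiency in (ii).} The family $W(z):=\sigma^{-z}\rho^z$ is unitary on the imaginary axis and has $W_tW_t^\dagger=Z_t$. If $Z_t=\cG^\dagger(Y_t)$ with $Y_t\geq0$, then $\tr Y_t\nu=\tr\sigma Z_t=1$. Lemma~\ref{lem_family}(a) gives $\Gamma_{\cG}(\rho\|\sigma)\geq D(\rho\|\sigma)$, and equality follows from~\eqref{eq_sandwich}.

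\emph{Necessity in (ii).} The convex cone $\cG^\dagger(\Pos(C))$ is closed, because $\cG(\id)>0$ implies that $\tr\cG^\dagger(Y)$ is at least a positive constant times $\tr Y$ for $Y\geq0$. Suppose that $Z_{t_0}$ lies outside this cone. A separating hyperplane gives a Hermitian $\Delta$ with $\tr\Delta Z_{t_0}>0$ and $\cG(\Delta)\leq0$. For small $x>0$ the operator $\sigma':=\sigma+x\Delta$ is positive definite and satisfies $\cG(\sigma')\leq\nu$. Define
\begin{align*}
M(\tfrac12+it):=\sigma^{-\frac12-it}\sigma'\sigma^{-\frac12+it}\,.
\end{align*}
Then $\tr\rho\log M(\frac12-it_0)=x\tr\Delta Z_{t_0}+O(x^2)$, which is positive for small $x$. Take $V$ and $\lambda$ from Lemma~\ref{lem_bump} and let $W(z):=\sigma^zV(z)$. This family is unitary on the imaginary axis. With $\lambda$ evaluated at $\frac12+it$, it satisfies $W_tW_t^\dagger\leq(1-\lambda)\sigma+\lambda\sigma'$, and hence $\cG(W_tW_t^\dagger)\leq\nu$. Lemma~\ref{lem_family}(b) gives
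\begin{align*}
\Gamma_{\cG}(\rho\|\sigma)\leq D(\rho\|\sigma)-\re\tr\rho V'(0)<D(\rho\|\sigma)\,,
\end{align*}
which finishes the proof.
\end{proof}

\begin{corollary}[Dichotomy]\label{cor_dichotomy}
If $\cG$ is a generalized partial trace, then~\eqref{eq_question} holds for all states, for $\cG$ and for all its tensor powers. Otherwise, \eqref{eq_question} fails for Lebesgue-almost every pair $\rho,\sigma\in\St(A)$, and for every $\eps>0$ there are $N\in\N$ and states on $A^{\ox N}$ that satisfy~\eqref{eq_extreme}.
\end{corollary}
\begin{proof}
Let $\cG$ be a generalized partial trace. Its tensor powers are of the same type, so it suffices to treat $\cG$. The maps $\cG$ and $\cT$ factor through each other, so they give the same class of channels $\cF$ and, by data processing, the same first term in~\eqref{eq_question}. We may thus assume $\cG=\cT$. The unitary $\cT(\sigma)^{-it}\cT(\rho)^{it}$ is block diagonal, and $\cT^\dagger$ maps block-diagonal unitaries to unitaries. Theorem~\ref{thm_equality}(i) proves~\eqref{eq_question} for full-rank states. For general states, mix both with weight $\eta$ with the maximally mixed state and let $\eta\to0$. The right-hand side of~\eqref{eq_question} does not increase under this mixing, by joint convexity, and the left-hand side is lower semicontinuous.

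If $\cG$ is not a generalized partial trace, Proposition~\ref{prop_failure} gives~\eqref{eq_extreme} and one full-rank pair that violates~\eqref{eq_question}. By Theorem~\ref{thm_equality}(i) there is $t_0$ such that $u:=\cG^\dagger(\cG(\sigma)^{-it_0}\cG(\rho)^{it_0})$ is a non-unitary contraction for that pair. The function $(\rho,\sigma)\mapsto\tr(\id-u^\dagger u)$ is real analytic on the connected set of full-rank pairs and not identically zero. It is therefore nonzero almost everywhere, and Theorem~\ref{thm_equality}(i) shows that~\eqref{eq_question} fails wherever it is nonzero.
\end{proof}

\begin{remark}[Tensor powers are needed]
The number $N$ in~\eqref{eq_extreme} cannot in general be chosen independently of $\eps$. If $\cG(\rho)\leq c\,\cG(\sigma)$, then $\rho/c\in\Omega_1$ and hence $\Gamma_{\cG}(\rho\|\sigma)\leq\log c$. For a fixed tensor power of a depolarizing channel with $q>0$, one value of $c$ works for all states.
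\end{remark}

\subsection{Uhlmann's theorem for the relative entropy}\label{sec_uhlmann}
Uhlmann's theorem says that the fidelity between two marginals is attained by extensions, one of which may be prescribed. Mazzola, Sutter and Renner~\cite{MSR} proved a regularized analogue for the relative entropy. For $\cG=\tr_{A_1}$ it reads
\begin{align}\label{eq_uhlmann}
\lim_{n\to\infty}\frac1n\min\big\{D(\rho^{\ox n}\|\tau):\tau\in\St(A^{\ox n}),\ \cG^{\ox n}(\tau)=\cG(\sigma)^{\ox n}\big\}=D\big(\cG(\rho)\|\cG(\sigma)\big)\,.
\end{align}
Our results determine all channels with this property.

\begin{corollary}
The identity~\eqref{eq_uhlmann} holds for all $\rho,\sigma\in\St(A)$ if and only if $\cG$ is a generalized partial trace.
\end{corollary}
\begin{proof}
The minimum in~\eqref{eq_uhlmann} is at least $U_n\geq n\Gamma_{\cG}(\rho\|\sigma)$, so necessity follows from Proposition~\ref{prop_failure}. Conversely, let $\cG$ be a generalized partial trace and $\tau\in\Omega_n$. Applying $\cN'^{\ox n}$ shows that $\cT(\sigma)^{\ox n}-\cT^{\ox n}(\tau)$ is positive semidefinite. It is block diagonal, so it equals $\cT^{\ox n}(\tau')$ for some $\tau'\geq0$. Then $\tau+\tau'$ is feasible in~\eqref{eq_uhlmann} and $D(\rho^{\ox n}\|\tau+\tau')\leq D(\rho^{\ox n}\|\tau)$. The minimum in~\eqref{eq_uhlmann} thus equals $U_n$, and the identity follows from Theorem~\ref{thm_formula} and Corollary~\ref{cor_dichotomy}.
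\end{proof}

\end{document}
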